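\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{Entropy-Regularized Dual Control with One Risky Asset:\\
An Exact Reduction to Optimal Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
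An investor trades one asset with unknown drift, earns a running mean--variance
reward plus an entropy bonus, and learns at a rate that depends on her position.
We prove that this finite-horizon dual control problem reduces exactly to a
nonlinear stopping problem, in which the horizon is only a coefficient. The
reduction holds at every temperature, including zero, for every nondegenerate
prior with all exponential moments, and for information rates that are quadratic
or bounded and continuous. It gives each optimal policy in terms of two numbers:
the current posterior mean and the conditional variance of the final one. For a
prior $\N(0,P_0)$ and learning from noisy profits we find a phase transition at
$P_0^2T=1/2$. Below it, the initial policy variance vanishes with the
temperature. Above it, that variance stays bounded away from zero, and the
unregularized problem has an optimal policy in the weak sense but no
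deterministic one. For the quadratic rate and a drift that is either zero or
one, we solve the unregularized problem in closed form.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Entropy bonuses were brought into continuous-time control as a model of
exploration \citep{wzz2020,wz2020}. \citet{au2026} tested that reading in the
Bayesian Markowitz problem and found that entropy and learning are orthogonal.
Prices are observed whatever the investor does, so randomizing teaches her
nothing. The posterior-guided policies of \citet{cyz2026} keep the same exogenous
filter. This leaves the question behind the model unanswered: when actions do
affect learning, how should the investor explore, and is randomness any part of
the answer?

This is a dual control problem in the sense of \citet{feldbaum1960}. Two bodies of
work bear on it.

\begin{enumerate}
\item \textbf{Stationary experimentation.} On an infinite horizon, the HJB
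equation expresses the optimal action through the value function
\citep{kr1999,ms2001}. Without discounting it gives an explicit rule: minimize
the shortfall from the full-information payoff per unit of information
\citep{bh2000,kr2020}. Information-directed sampling \citep{rvr2018} uses a
related ratio to obtain regret bounds.

\item \textbf{Finite-horizon dual control.} With a choice between one
informative action and one safe action, the problem is one of optimal stopping
\citep{cr1965}. With a continuum of actions it has been studied by dynamic
programming, from \citet{prescott1972} to \citet{wlh2026}. \citet{jia2026} finds
no-learning thresholds in a minimax formulation. \citet{bkr1991} give a problem
with bounded controls whose optimum is attained only in the weak sense.
\end{enumerate}

We show that a ratio rule is exactly optimal on a finite horizon once the
full-information payoff is replaced by the payoff the investor expects to have
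\emph{at the horizon}. With that benchmark the time constraint can be dropped
altogether. The proof needs no regularity theory for the HJB equation, which is
fully nonlinear and degenerate here.

Our model differs from that of \citet{au2026} in two ways. Information may depend
on the position, and the mean--variance criterion is the running one rather than
the terminal one.

\subsection{Summary of Results}

Throughout, there is one risky asset, the prior is nondegenerate with all
exponential moments, and policies are weak solutions. The information rate $I(u)$
is either $u^2$ or bounded and continuous. The main example is
$I_\sigma(u)=u^2/(1+\sigma^2u^2)$, $\sigma\ge0$, which describes learning from
noisy profits.

\begin{enumerate}
\item \textbf{Exact reduction.} Let $\mu_s$ be the posterior mean after $s$ units
of information. At every temperature $\tau\ge0$ an optimal policy exists, and the
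value is
\[
\max_S\ \E\Big[\frac T2\mu_S^2-\int_0^S
\Lambda\big(\mu_s,\tfrac12\Var(\mu_S\mid\G_s)\big)\,ds\Big].
\]
Here $S$ is a stopping time, and the function $\Lambda$ depends on neither the
prior nor the horizon (Theorem~\ref{thm:main}).

\item \textbf{The optimal policy.} For $\tau>0$ it is the myopic Gaussian tilted
by $e^{\Lambda I/\tau}$. It equals the myopic Gaussian if and only if $I$ is
constant. For $I(u)=u^2$ it is $\N(k_tm_t,k_t\tau)$, where $m_t$ is the posterior
mean and
\[
(k_t-1)m_t^2+\tau\log k_t=\Var(m_T\mid\F_t)
\]
(Corollary~\ref{cor:policy}). For $I=I_\sigma$ it is unique in law at all but
countably many horizons (Proposition~\ref{prop:unique}).

\item \textbf{A threshold for randomization.} Let $I=I_\sigma$ and let the prior
be $\N(0,P_0)$. If $2P_0^2T<1$, the initial policy variance is asymptotic to
$\tau/\sqrt{1-2P_0^2T}$ as $\tau\to0$. If $2P_0^2T>1$, it stays bounded away from
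zero, and for $\sigma=0$ it grows exponentially in $1/\tau$
(Theorem~\ref{thm:threshold}). At $\tau=0$, a deterministic optimal policy exists
if and only if $2P_0^2T\le1$ (Theorem~\ref{thm:random}).

\item \textbf{A closed form.} For $I(u)=u^2$, $\tau=0$ and a prior on $\{0,1\}$,
the optimal position is an explicit function of time and cumulative profit
(Proposition~\ref{prop:closed}).
\end{enumerate}

\begin{center}
\begin{tabular}{lcc}
\toprule
Optimal policy & Observed prices ($I$ constant) & $I(u)=u^2$\\
\midrule
$\tau=0$ & $m_t$ & $m_t+\Var(m_T\mid\F_t)/m_t$\\
$\tau>0$ & $\N(m_t,\tau)$ & $\N(k_tm_t,k_t\tau)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Key Notation}

\begin{center}
\begin{tabular}{p{1.8cm}p{10cm}}
\toprule
$\rho,\ \nu$ & Unknown excess drift and its prior\\
$I,\ J_t$ & Information rate; information gathered by time $t$\\
$m_t,\ P_t$ & Posterior mean and variance at time $t$\\
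$v_t$ & Learning still to come, $\frac12\Var(m_T\mid\F_t)$\\
$\mu_s,\ w_s$ & The processes $m$ and $v$ indexed by information\\
$L$ & Loss relative to the myopic policy\\
$\Lambda,\ \Pi$ & Price of information; a distribution attaining it\\
\bottomrule
\end{tabular}
\end{center}

\section{Problem Formulation}
\label{sec:setup}

\subsection{Market Model}

The investor holds a position $u_t$ in an asset with unknown excess drift
$\rho\sim\nu$. She sees only her total profit, which includes background noise:
\begin{equation}
\label{eq:pnl}
dX_t=u_t(\rho\,dt+\sigma\,dW_t)+dW'_t,\qquad X_0=0.
\end{equation}
The Brownian motions $W,W'$ and the drift $\rho$ are independent. The likelihood
of $\rho=x$ is $\exp(xb_t-x^2J_t/2)$, where
\begin{equation}
\label{eq:stat}
db_t=\frac{u_t}{1+\sigma^2u_t^2}\,dX_t,\qquad dJ_t=I_\sigma(u_t)\,dt,\qquad
I_\sigma(u)=\frac{u^2}{1+\sigma^2u^2}.
\end{equation}
The case $\sigma=0$ describes dominant background noise. If she observed the
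price instead, the information rate would be constant. We treat these cases
together.

\begin{assumption}
\label{ass}
The prior $\nu$ is not a point mass, and $\int e^{ax}\nu(dx)<\infty$ for all
$a\in\R$. The information rate $I:\R\to[0,\infty)$ is either $I(u)=u^2$, or
bounded, continuous and not identically zero.
\end{assumption}

\subsection{Bayesian Filtering}

Let $\nu_{J,b}(dx)\propto e^{xb-x^2J/2}\nu(dx)$, and let $\mathsf m(J,b)$ be its
mean. A randomizing investor knows which positions she drew. A distribution $\pi$
therefore yields information at rate $I(\pi):=\int I\,d\pi$. As in
\citet{wzz2020} and \citet{au2026}, we pose the relaxed problem directly for the
filtered state.

\begin{definition}[Admissible policy]
\label{def:policy}
A policy consists of a filtered probability space satisfying the usual
conditions, a progressively measurable family $(\pi_t)_{t\le T}$ of probability
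measures on $\R$ with $\E\int_0^T\!\int u^2\pi_t(du)\,dt<\infty$, and a
continuous adapted process $b$ with $b_0=0$. With
\[
J_t=\int_0^tI(\pi_r)\,dr,\qquad m_t=\mathsf m(J_t,b_t),
\]
the innovation $N_t=b_t-\int_0^tm\,dJ$ must be a local martingale with
$\langle N\rangle=J$.
\end{definition}

Write $(\F_t)$ for the filtration and $P_t>0$ for the variance of
$\nu_{J_t,b_t}$. Let $v$ be the right-continuous version of
\[
v_t:=\tfrac12\Var(m_T\mid\F_t).
\]

\begin{lemma}[Posterior dynamics]
\label{lem:filter}
Under every policy, $m$ is a martingale with $dm=P\,dN$. All moments of
$\sup_t|m_t|$ are bounded uniformly in the policy and the horizon. Almost surely,
$\int_0^T\mathbf 1_{\{m_t=0\}}\,dJ_t=0$, and $J$ is constant after the first zero
of $v$.
\end{lemma}

\begin{proof}
For a polynomial $g$, the function $\int g(x)e^{xb-x^2J/2}\nu(dx)$ is annihilated
by $\partial_J+\frac12\partial_b^2$. Hence $\int g\,d\nu_{J,b}$ is annihilated by
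$\partial_J+\frac12\partial_b^2+\mathsf m\,\partial_b$, and it is a local
martingale along the policy. Taking $g(x)=x$ gives $dm=P\,dN$. Taking
$g(x)=x^{2n}$ gives a nonnegative supermartingale that dominates $m^{2n}$.
Localization and Doob's inequality give the moment bounds. The last two claims
follow from $d\langle m\rangle=P^2dJ$, the occupation-time formula, and
$2v_t=\E[\int_t^TP^2dJ\mid\F_t]$.
\end{proof}

\subsection{Entropy-Regularized Objective}

The reward rate is $\int(\rho u-\frac12u^2)\,\pi(du)$ plus $\tau$ times the
differential entropy of $\pi$. Any other positive coefficient on $u^2$ can be
absorbed by rescaling $u$, $\rho$ and $\sigma$. Given the posterior mean $m$, the
expected reward rate is $\frac12m^2-L(m,\pi)$ up to an additive constant, where
\[
L(m,\pi)=L_\tau(m,\pi):=
\begin{cases}
\tau\KL\big(\pi\,\|\,\N(m,\tau)\big),&\tau>0,\\
\frac12\int(u-m)^2\,\pi(du),&\tau=0.
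\end{cases}
\]
The loss $L$ vanishes exactly at the \emph{myopic} distribution $\N(m,\tau)$. The
value is
\begin{equation}
\label{eq:value}
V_\tau(T):=\sup\ \E\int_0^T\Big(\tfrac12m_t^2-L(m_t,\pi_t)\Big)dt .
\end{equation}
Holding $\N(m_0,\tau)$ throughout shows that $V_\tau\ge0$. If $\pi$ has mean
$\bar u$ and $0<\varepsilon<1$, then
\begin{align}
L(m,\pi)&=\tfrac12(\bar u-m)^2+L(\bar u,\pi),\label{eq:L1}\\
L_\tau(m,\pi)&\ge(1-\varepsilon)L_0(m,\pi)+\tfrac\tau2\log\varepsilon.
\label{eq:L2}
\end{align}
For $\tau>0$, the difference of the two sides of \eqref{eq:L2} is
$\tau\KL(\pi\|\N(m,\tau/\varepsilon))$.

\section{Stopping Problem and Optimal Policy}
\label{sec:main}

\subsection{The Information Clock}

We index beliefs by information rather than time, as is usual for diffusion
bandits \citep{karatzas1984}. Let $B$ be a Brownian motion in a filtration
$(\G_s)$ satisfying the usual conditions, and set
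\[
dy_s=\mathsf m(s,y_s)\,ds+dB_s,\qquad y_0=0,\qquad \mu_s=\mathsf m(s,y_s).
\]
The drift is locally Lipschitz, and $\rho s+W_s$ is a global weak solution. So
there is a unique strong solution. The process $\mu$ is a martingale with the
moment bounds of Lemma~\ref{lem:filter}, and $\mu_s\ne0$ for almost every $s$.

For a finite stopping time $S$, put
\[
w_s:=\tfrac12\Var(\mu_S\mid\G_s).
\]
This is a nonnegative supermartingale. It is positive on $\{s<S\}$, because
$\langle\mu\rangle$ is strictly increasing. A nonnegative supermartingale stays at
zero once it or its left limit vanishes. Hence $w$ is bounded away from zero on
compact subsets of $[0,S)$.

Every policy can be put in this form. Let
$\theta(s)=\inf\{t:J_t>s\}\wedge T$. By the Dambis--Dubins--Schwarz theorem,
$N_t=B_{J_t}$ on an extension of the space with filtration $(\F_{\theta(s)})$.
Then $S=J_T$ is a stopping time, $m_t=\mu_{J_t}$, and $w_s=v_{\theta(s)}$.

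\subsection{The Price of Information}

For $m\in\R$ and $v\ge0$, define
\begin{equation}
\label{eq:Lambda}
\Lambda(m,v)=\Lambda_\tau(m,v):=\inf_{\pi:\ 0<I(\pi)<\infty}
\frac{L(m,\pi)+v}{I(\pi)}.
\end{equation}
Testing with one fixed Gaussian gives $0\le\Lambda\le C(1+m^2+v)$.

\begin{lemma}[Minimizers]
\label{lem:price}
The function $\Lambda$ is continuous on $\{v>0\}$. On that set the infimum is
attained by a Borel family $\Pi(m,v)$, except when $I(u)=u^2$, $\tau=0$ and
$m=0$. Moreover:
\begin{enumerate}
\item[(i)] If $\tau>0$, then $\Lambda(m,v)$ is the unique root $\lambda\ge0$ of
\begin{equation}
\label{eq:Phi}
\Phi(m,\lambda):=\tau\log\E\,e^{\lambda I(m+\sqrt\tau Z)/\tau}=v,
\qquad Z\sim\N(0,1).
\end{equation}
The unique minimizer has density proportional to
$\exp\{(\lambda I(u)-\frac12(u-m)^2)/\tau\}$. This also holds for $v=0$.
\item[(ii)] If $\tau=0$, $I=I_\sigma$, $m\ne0$ and $v>0$, the unique minimizer is
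$\delta_u$, where $u$ is the unique solution with $u/m>1$ of
\begin{equation}
\label{eq:quartic}
(u-m)(m+\sigma^2u^3)=2v.
\end{equation}
\item[(iii)] If $I=I_\sigma$ and $m\ne0$, then $I(\Pi(m,v))$ is strictly
increasing in $v>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:L1}, $\sqrt{L(m,\pi)+v}$ is Lipschitz in $m$, uniformly in $\pi$. So
if $(m',v')\to(m,v)$ with $v>0$, the ratio of the numerators in
\eqref{eq:Lambda} tends to one uniformly in $\pi$. This proves continuity.

Let $\tau>0$. The function $\Phi(m,\cdot)$ increases continuously and strictly
from $0$ to $\infty$. It does so on $[0,\frac12)$ if $I(u)=u^2$, and on
$[0,\infty)$ otherwise. Let $\lambda$ be the root and $\pi^\lambda$ the stated
density. Then
\[
L(m,\pi)+v-\lambda I(\pi)=\tau\KL(\pi\|\pi^\lambda),
\]
which proves (i).

Let $\tau=0$ and $v>0$. The numerator and denominator in \eqref{eq:Lambda} are
linear in $\pi$. The minimizers are therefore the measures carried by the minimum
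points of
\[
u\mapsto\big(\tfrac12(u-m)^2+v\big)/I(u)\in(0,\infty].
\]
For bounded $I$ this function is continuous and coercive, and we select its
smallest minimum point. For $I=I_\sigma$ and $m>0$, a negative $u$ is worse than
$-u$. On $u>0$ we have $I/I'=u(1+\sigma^2u^2)/2$, so the derivative has the sign
of $(u-m)(m+\sigma^2u^3)-2v$. This changes sign once, from negative to positive,
at a point $u>m$. The case $m<0$ is symmetric, and (ii) follows.

For $\tau=0$, (iii) follows from \eqref{eq:quartic}. For $\tau>0$, it follows
from $\partial_\lambda I(\pi^\lambda)=\Var_{\pi^\lambda}(I)/\tau>0$.
\end{proof}

\subsection{Exact Reduction}

Define
\begin{equation}
\label{eq:G}
G_T(S):=\E\Big[\frac T2\,\mu_S^2-\int_0^S\Lambda(\mu_s,w_s)\,ds\Big].
\end{equation}
Here $S$ ranges over the finite stopping times of all filtrations in which $B$ is
a Brownian motion. We do not require that $S$ units of information can be
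gathered by time $T$.

\begin{theorem}[Reduction to stopping]
\label{thm:main}
Under Assumption~\ref{ass}, for all $\tau\ge0$ and $T>0$,
\[
V_\tau(T)=\max_SG_T(S),
\]
and an optimal policy exists. For every optimal policy, $S=J_T$ maximizes $G_T$,
and $dt\otimes d\mathbb P$-almost everywhere
\begin{equation}
\label{eq:law}
L(m_t,\pi_t)+v_t=\Lambda(m_t,v_t)\,I(\pi_t).
\end{equation}
\end{theorem}

\begin{proof}
\emph{From a policy to a stopping time.} We have
$\E[\frac12m_t^2]=\E[\frac12m_T^2-v_t]$. Also $L+v\ge\Lambda I(\pi)$ for every
$\pi$, including those with $I(\pi)=0$. So the payoff of a policy equals
\begin{equation}
\label{eq:upper}
\begin{split}
\frac T2\E m_T^2-\E\int_0^T\big(L(m_t,\pi_t)+v_t\big)dt
&\le\frac T2\E m_T^2-\E\int_0^T\Lambda(m_t,v_t)\,dJ_t\\
&=G_T(J_T).
\end{split}
\end{equation}

\emph{From a stopping time to a policy.} Let $G_T(S)>-\infty$. For $s<S$ put
$\hat\pi_s=\Pi(\mu_s,w_s)$. In the exceptional case of Lemma~\ref{lem:price},
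which concerns a null set of $s$, put $\hat\pi_s=\delta_1$. Writing
$\Lambda_s=\Lambda(\mu_s,w_s)$, we have for almost every $s<S$
\begin{equation}
\label{eq:attain}
L(\mu_s,\hat\pi_s)+w_s=\Lambda_sI(\hat\pi_s).
\end{equation}
In particular $1/I(\hat\pi_s)\le\Lambda_s/w_s$, which is locally bounded on
$[0,S)$. Hence the clock
\[
\theta(s)=\int_0^s\frac{dr}{I(\hat\pi_r)}
\]
is finite, absolutely continuous and strictly increasing on $[0,S)$. Let
$R=S\wedge\inf\{s:\theta(s)=T\}$, so that $\theta(R)\le T$.

For $t<\theta(R)$, let $J_t=\theta^{-1}(t)$ and $\pi_t=\hat\pi_{J_t}$. If
$\theta(R)<T$, then $R=S$. In that case hold $\N(\mu_S,\tau)$ for the remaining
time, and let $J$ grow at the corresponding constant rate. Each $J_t$ is a
stopping time. Setting $b_t=y_{J_t}$ and $\F_t=\G_{J_t}$ gives a policy. Its
square integrability follows from \eqref{eq:L2}, \eqref{eq:attain} and
$\E\int_0^S\Lambda_s\,ds<\infty$.

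Let $\beta_s=\E[\frac12\mu_S^2\mid\G_s]$, which equals $\frac12\mu_s^2+w_s$ for
$s<S$. By \eqref{eq:attain}, the reward rate in the first phase is
$\beta_s-\Lambda_sI(\hat\pi_s)$. In the second phase it is
$m_t\mu_S-\frac12\mu_S^2$, whose conditional mean given $\G_S$ is
$\frac12\mu_S^2$. By Fubini's theorem and the tower property,
$\E\int_0^R\beta\,d\theta=\E[\frac12\mu_S^2\,\theta(R)]$. The payoff is therefore
\begin{align*}
&\E\Big[\int_0^R\beta\,d\theta-\int_0^R\Lambda_s\,ds
+\tfrac12\mu_S^2\big(T-\theta(R)\big)\Big]\\
&\qquad=\E\Big[\frac T2\mu_S^2-\int_0^R\Lambda_s\,ds\Big]\ \ge\ G_T(S),
\end{align*}
because $R\le S$ and $\Lambda\ge0$.

\emph{Conclusion.} The two steps give $V_\tau(T)=\sup_SG_T(S)$.
Appendix~\ref{app:exist} shows that the supremum is attained, and the second step
turns a maximizer into an optimal policy. An optimal policy must give equality in
\eqref{eq:upper}, which is \eqref{eq:law}.
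\end{proof}

\subsection{Optimal Policy}

\begin{corollary}
\label{cor:policy}
Every optimal policy has the following form, $dt\otimes d\mathbb P$-almost
everywhere.
\begin{enumerate}
\item[(i)] If $\tau>0$, then $\pi_t=\Pi(m_t,v_t)$. This is $\N(m_t,\tau)$ if $I$
is constant, and differs from it otherwise.
\item[(ii)] If $\tau>0$ and $I(u)=u^2$, then $\pi_t=\N(k_tm_t,k_t\tau)$, where
$k_t>1$ solves
\begin{equation}
\label{eq:k}
(k_t-1)m_t^2+\tau\log k_t=2v_t.
\end{equation}
\item[(iii)] If $\tau=0$ and $I=I_\sigma$, then $\pi_t=\delta_{u_t}$. Let $\zeta$
be the first zero of $v$. Before $\zeta$, we have $m_t\ne0$ and $u_t$ is given by
\eqref{eq:quartic}. After $\zeta$, we have $u_t=m_t=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\tau>0$, \eqref{eq:law} and the relative-entropy identity in the proof of
Lemma~\ref{lem:price} give $\pi_t=\Pi(m_t,v_t)$. This has a positive density, so
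$J$ is strictly increasing. Thus $v_t>0$ and $\Lambda(m_t,v_t)>0$ for $t<T$,
which proves (i). For (ii), put $k=1/(1-2\lambda)$. The tilted law is
$\N(km,k\tau)$, and $2\Phi=(k-1)m^2+\tau\log k$.

For (iii), \eqref{eq:law} forces $I(\pi_t)>0$ before $\zeta$. Then $m_t\ne0$
almost everywhere by Lemma~\ref{lem:filter}, and Lemma~\ref{lem:price}(ii)
applies. After $\zeta$ we have $I(\pi_t)=0$, so $\pi_t=\delta_0$. Now
\eqref{eq:law} gives $m_t=0$.
\end{proof}

\section{Value Function Structure}
\label{sec:value}

\subsection{Convexity in the Horizon}

\begin{proposition}
\label{prop:convex}
The function $V_\tau$ is convex. Every optimal policy satisfies
$\frac12m_0^2+v_0\in\partial V_\tau(T)$ almost surely.
\end{proposition}

\begin{proof}
Each $G_T(S)$ is affine in $T$ with slope $\frac12\E\mu_S^2$. So $V_\tau$ is
convex, and $\frac12\E m_T^2\in\partial V_\tau(T)$ for every optimal policy.
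Conditioning an optimal policy on an event of $\F_0$ of positive probability
leaves it optimal. The average of $\frac12m_0^2+v_0$ over every such event
therefore lies in the closed interval $\partial V_\tau(T)$.
\end{proof}

\subsection{Uniqueness}

\begin{proposition}
\label{prop:unique}
Let $I=I_\sigma$ and $\tau\ge0$. Two optimal policies with the same law of $v_0$
have the same law of $(b,J,\pi)$. In particular, for fixed $\nu$, $\sigma$ and
$\tau$, the optimal policy is unique in law for all but countably many $T$.
\end{proposition}

\begin{proof}
Consider the clock $\theta(s)=\inf\{t:J_t>s\}\wedge T$ of an optimal policy. By
Corollary~\ref{cor:policy} it is absolutely continuous on $[0,S)$, with
\begin{equation}
\label{eq:clock}
1/\theta'(s)=I\big(\Pi(\mu_s,w_s)\big).
\end{equation}
It equals $T$ from $S$ on, and can jump at $S$ only if $\tau=0$. Also $S=0$
exactly when $v_0=0$. By Lemma~\ref{lem:price}(iii), the pair
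$(\mu_s,\theta'(s))$ determines $w_s$ and the distribution played, for almost
every $s<S$.

Now take two optimal policies as in the statement. The pair $(v_0,B)$ has the
same law for both. Realize their clocks $\theta^1,\theta^2$ over one copy of this
pair, conditionally independently. By the Yamada--Watanabe construction
\citep[Section 5.3.D]{ks1991}, $B$ is a Brownian motion in the joint filtration.

The adapted clocks $\theta^1\wedge\theta^2$ and $\theta^1\vee\theta^2$ define two
more policies. At information level $s$, each plays the distribution belonging to
the clock it follows. Across a jump it holds $u=0$, which earns zero. Their total
information is $S^1\vee S^2$ and $S^1\wedge S^2$, respectively. At almost every
$s$, the two new policies play the same distributions at the same speeds as the
two old ones, possibly exchanged. Their payoffs thus sum to $2V_\tau(T)$, and
both are optimal.

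Hence \eqref{eq:clock} applies to the new policies. On $\{v_0>0\}$, their
$w$-processes take values in $\{w^1_s,w^2_s\}$ for almost every small $s$. By
right continuity both start at $v_0$. This also holds on $\{v_0=0\}$, where
$S^1=S^2=0$. Therefore
\[
\E\mu_{S^1\vee S^2}^2=m_0^2+2\E v_0=\E\mu_{S^1\wedge S^2}^2 .
\]
Since $\langle\mu\rangle$ is strictly increasing, $S^1=S^2$. Both original
policies remain optimal in the joint filtration, where they now have the same
process $w$. So $\theta^1=\theta^2$ by \eqref{eq:clock}, and the policies
coincide.

Finally, a convex function is differentiable outside a countable set. Where
$V_\tau$ is differentiable, Proposition~\ref{prop:convex} determines $v_0$.
\end{proof}

\subsection{A Closed-Form Solution}

Suppose that a trading signal is either worthless or has a known edge. Let
$g(x)>0$ be the solution of $\log g-1/g=x$. Equivalently, $1/g(x)$ is the Lambert
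function evaluated at $e^{-x}$. Note that $g'/g=g/(1+g)\in(0,1)$.

\begin{proposition}
\label{prop:closed}
Let $I(u)=u^2$, $\tau=0$ and $\nu=(1-p)\delta_0+p\delta_1$ with $0<p<1$. Put
\[
h(t,x)=\E\,g\big(x+z+\sqrt{T-t}\,Z\big),
\]
where $z$ is the unique constant with $h(0,0)=p/(1-p)$. Then
$u_t=\partial_x\log h(t,X_t)$ is optimal, and under it the posterior odds are
$h(t,X_t)$.
\end{proposition}

\begin{proof}
By Corollary~\ref{cor:policy} it suffices to compare policies with
$\pi_t=\delta_{u_t}$. On an extension of the space we can write $db=u\,dX$ and
$dX=mu\,dt+d\widehat W$, with $\widehat W$ a Brownian motion. Then
$dm=m(1-m)u\,d\widehat W$, and the odds $O=m/(1-m)$ satisfy $dO=Ou\,dX$.

Let $f(m)=(2m-1)\log\frac m{1-m}$. We have $m^2(1-m)^2f''=1$, and $m(1-m)f'$ is
bounded. It\^o's formula gives $\frac12\E J_T=\E f(m_T)-f(p)$.

Under $d\mathbb Q=\frac{1-m_T}{1-p}\,d\mathbb P$, the process $X$ is a Brownian
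motion by Girsanov's theorem. Also $\E^{\mathbb Q}O_T=p/(1-p)$ and
$d\mathbb P/d\mathbb Q=(1-p)(1+O_T)$. The payoff is thus
\[
\E X_T-\tfrac12\E J_T=f(p)+(1-p)\,\E^{\mathbb Q}\big[O_TX_T-(O_T-1)\log O_T\big].
\]
The strictly concave function $o\mapsto o(x+z+1)-(o-1)\log o$ is maximal at
$o=g(x+z)$. Neither $\E^{\mathbb Q}O_T$ nor the $\mathbb Q$-law of $X_T$ depends
on the policy. So any policy with $O_T=g(X_T+z)$ is optimal.

The stated feedback is bounded and Lipschitz, since $g'/g$ and $g''/g$ are
bounded. Under it, $h(t,X_t)$ and $O_t$ solve the same linear equation from the
same initial value. Hence $O_T=h(T,X_T)=g(X_T+z)$.
\end{proof}

The formula for $\E J_T$ is the Wald cost identity \citep[see][]{mst2019}.
Maximizing the covariance of a martingale with a Brownian motion through its
terminal value is a device used by \citet{demeyer2010}.

\section{Limiting Cases}
\label{sec:limits}

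\subsection{Observed Prices: $I$ Constant}

If $I\equiv c$, then $\Lambda(m,v)=v/c$ and $J_t=ct$. The optimal policy is
$\N(m_t,\tau)$. Its mean is free of $\tau$, and it has no effect on the
posterior. This is the orthogonality of \citet{au2026}, here for the running
criterion. For $\tau>0$, Corollary~\ref{cor:policy}(i) shows that no other rate
in Assumption~\ref{ass} gives this policy.

\subsection{Vanishing Temperature: $\tau\to0$}

\begin{lemma}
\label{lem:conv}
For $I=I_\sigma$ and every $T$, we have $V_\tau(T)\to V_0(T)$ as $\tau\to0$.
\end{lemma}

\begin{proof}
A $\tau$-optimal policy has $\E\int_0^TL_\tau\,dt\le\frac T2\E\rho^2$, because
$V_\tau\ge0$. Evaluate it at temperature zero and use \eqref{eq:L2} with
$\varepsilon=\tau$. This gives $\limsup V_\tau\le V_0$.

Conversely, let $S=J_T$ for a policy that is optimal at temperature zero. Testing
\eqref{eq:Lambda} with $\N(u,\tau)$ gives $\limsup\Lambda_\tau\le\Lambda_0$
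pointwise. If $\sigma=0$, then $\Lambda_\tau\le\frac12$ and $\E S<\infty$. If
$\sigma>0$, then $S\le T/\sigma^2$ and $\Lambda_\tau\le C(1+m^2+v)$ uniformly in
$\tau\le1$. In both cases the reverse Fatou lemma applies to \eqref{eq:G} and
gives $\liminf V_\tau\ge V_0$.
\end{proof}

For $\tau>0$ we use the right-continuous version $\pi_t=\Pi(m_t,v_t)$ of an
optimal policy. Let $\varsigma_\tau^2$ be the variance of $\pi_0$. The limits
below hold for every choice of optimal policies. Indeed, they hold for every
choice of $v_0\in\partial V_\tau(T)$.

\begin{theorem}[Threshold]
\label{thm:threshold}
Let $I=I_\sigma$ and $\nu=\N(0,P_0)$.
\begin{enumerate}
\item[(i)] $V_0(T)>0$ if and only if $2P_0^2T>1$.
\item[(ii)] If $2P_0^2T<1$, then
$\varsigma_\tau^2/\tau\to(1-2P_0^2T)^{-1/2}$ as $\tau\to0$.
\item[(iii)] If $2P_0^2T>1$, then with $a=2V_0(T)/T>0$,
\[
\liminf_{\tau\to0}\varsigma_\tau^2\ge\frac{\sqrt a}{\sigma}\quad(\sigma>0),
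\qquad
\liminf_{\tau\to0}\tau\log\varsigma_\tau^2\ge a\quad(\sigma=0).
\]
If $V_0$ is differentiable at $T$, these become limits and equalities with
$a=2V_0'(T)$. In that case, for $\sigma>0$, $\pi_0$ converges to
$\frac12(\delta_{u_*}+\delta_{-u_*})$, where $\sigma^2u_*^4=a$.
\end{enumerate}
\end{theorem}

Part (i) is a Bayesian relative of the no-learning thresholds of
\citet{jia2026}. Parts (ii) and (iii) rest on Theorem~\ref{thm:main}, which
converts the slope of the value into the variance of the policy.

\begin{proof}
\emph{Second moments.} Here $P_t=P_0/(1+P_0J_t)$. Put $f(t)=\E m_t^2$ and
$e(t)=\E\int u^2\pi_t(du)$. Then $f'=\E[P_t^2I(\pi_t)]$, and
\[
0\le P_0^2u^2-P_t^2I(u)\le P_0^2\sigma^2u^4+2P_0^3J_tu^2 .
\]
So $f'\le P_0^2e$ for every policy. Suppose in addition that
$\int u^4\pi_t(du)\le K(m_t^2+\varepsilon^2)^2$, with $K$ fixed. The
Burkholder--Davis--Gundy and Gronwall inequalities give
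$\E\sup_tm_t^4=O(\varepsilon^4)$. Hence
\begin{equation}
\label{eq:small}
f'=P_0^2e+O(\varepsilon^4)\qquad\text{uniformly on }[0,T].
\end{equation}

\emph{Short horizons.} Let $2P_0^2T\le1$. Put $Q(t)=\sqrt{1-2P_0^2(T-t)}$ and
$A=(1-Q)/P_0^2\ge0$. Since $A'=-1/Q$ and $A(T)=f(0)=0$, we have
$\int_0^T(Af'-f/Q)\,dt=0$. Add half of this to the payoff, use
$Af'\le(1-Q)e$, and complete the square. For $\tau=0$ the payoff is at most
\[
-\E\int_0^T\frac Q2\int\Big(u-\frac{m_t}Q\Big)^2\pi_t(du)\,dt,
\]
so $V_0(T)=0$. For $\tau>0$ it is at most
\begin{gather*}
\tau\psi(T)-\tau\,\E\int_0^T\KL\big(\pi_t\,\|\,\N(m_t/Q,\tau/Q)\big)\,dt,\\
\text{where}\quad\psi(T):=-\frac14\int_0^T\log(1-2P_0^2r)\,dr .
\end{gather*}

If $2P_0^2T<1$, the feedback $\N(m_t/Q,\tau/Q)$ satisfies \eqref{eq:small} with
$\varepsilon^2=\tau$. It therefore earns $\tau\psi(T)-O(\tau^2)$. So the convex
functions $V_\tau/\tau$ converge to $\psi$ on this interval of horizons. Their
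subgradients then converge to $\psi'$, and Proposition~\ref{prop:convex} gives
\[
v_0/\tau\to\psi'(T)=-\tfrac12\log Q(0).
\]
By \eqref{eq:Phi}, the tilt $\lambda_0$ of $\pi_0$ solves
\[
\log\E\exp\Big(\frac{\lambda Z^2}{1+\sigma^2\tau Z^2}\Big)=\frac{v_0}\tau .
\]
The left side is increasing in $\lambda$. As $\tau\downarrow0$ it tends to
$-\frac12\log(1-2\lambda)$ for $0\le\lambda<\frac12$. Hence
$1-2\lambda_0\to Q(0)$. Dominated convergence gives
$\varsigma_\tau^2/\tau\to1/Q(0)$, which is (ii).

\emph{Long horizons.} Let $2P_0^2T>1$ and $\tau=0$. Use $u_t=\varepsilon$ on
$[0,\delta]$ and $u_t=m_t/(P_0\sqrt{2t})$ afterward. By \eqref{eq:small},
$f(t)=\varepsilon^2P_0^2\sqrt{\delta t}+O(\varepsilon^4)$ for $t\ge\delta$. The
payoff is
\[
\int_\delta^T\frac{f(t)\,dt}{P_0\sqrt{2t}}-\frac{f(T)}{2P_0^2}+O(\varepsilon^4)
=\frac{\varepsilon^2\sqrt\delta}2\Big(\sqrt2P_0(T-\delta)-\sqrt T\Big)
+O(\varepsilon^4).
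\]
It is positive if we take $\delta$ small and then $\varepsilon$ small. This
completes (i).

By Lemma~\ref{lem:conv} and Proposition~\ref{prop:convex}, $v_0$ stays bounded as
$\tau\to0$, and each of its limit points $v$ lies in $\partial V_0(T)$. Since
$V_0(0+)=0$, convexity gives $v\ge V_0(T)/T>0$. If $\sigma=0$, then \eqref{eq:k}
at $m_0=0$ reads
\[
\varsigma_\tau^2=\tau e^{2v_0/\tau},
\]
and (iii) follows.

Let $\sigma>0$, and pass to a subsequence along which $v_0\to v$. By Laplace's
method, $\Phi(0,\lambda)\to\max_u\{\lambda I(u)-\frac12u^2\}$. This maximum is
continuous in $\lambda$, unbounded, and strictly increasing where it is positive.
So $\lambda_0$ converges to the $\lambda$ at which the maximum equals $v$. There
are two maximizers $\pm u_*$, given by $(1+\sigma^2u_*^2)^2=2\lambda$, and the
maximum is $\frac12\sigma^2u_*^4$. The density $\pi_0$ is even and $I$ is bounded.
A second use of Laplace's method gives
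$\pi_0\to\frac12(\delta_{u_*}+\delta_{-u_*})$ and
$\varsigma_\tau^2\to u_*^2=\sqrt{2v}/\sigma$.
\end{proof}

\subsection{No Regularization: $\tau=0$}

Call a policy \emph{deterministic} if $\pi_t=\delta_{u_t}$ and
$u_t=\Gamma(t,X_{\cdot\wedge t})$ for a Borel map $\Gamma$. Here $X$ is the profit
process, related to $b$ by \eqref{eq:stat}.

\begin{theorem}[Randomization without a bonus]
\label{thm:random}
Let $I=I_\sigma$ and $\tau=0$. If $\nu$ is symmetric about zero and $V_0(T)>0$,
then no optimal policy is deterministic. For $\nu=\N(0,P_0)$, a deterministic
optimal policy exists if and only if $2P_0^2T\le1$.
\end{theorem}

\begin{proof}
Let $(b,u)$ be optimal. By symmetry of the prior, $(-b,-u)$ is also optimal and
has the same $v_0$. By Proposition~\ref{prop:unique} the two have the same law.

By Corollary~\ref{cor:policy}(iii), $u_t\ne0$ for almost every $t<\zeta$, and
$u_t=0$ for almost every $t>\zeta$. Thus
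\[
X_{t\wedge\zeta}=\int_0^t\mathbf 1_{\{u_r\ne0\}}\frac{1+\sigma^2u_r^2}{u_r}\,db_r .
\]
Neither this integral nor $\zeta$ changes when $b$ and $u$ both change sign. So
$(X_{\cdot\wedge\zeta},\zeta,u)$ and $(X_{\cdot\wedge\zeta},\zeta,-u)$ have the
same law.

If the policy is deterministic, it follows that both $u_t$ and $-u_t$ equal
$\Gamma(t,X_{\cdot\wedge t})$ for almost every $t<\zeta$. Hence $\zeta=0$ and
$V_0(T)=0$. This proves the first claim. The second follows from
Theorem~\ref{thm:threshold}(i), since $u\equiv0$ is optimal when $V_0(T)=0$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{How Entropy and Learning Interact}

Take $I(u)=u^2$. Exploration multiplies the mean and the variance of the myopic
policy by the same factor $k_t$. Equation \eqref{eq:k} divides the learning still
to come, $\Var(m_T\mid\F_t)$, into a term from the larger mean and a term from
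the added entropy. When $m_t^2$ is large relative to $\tau$, the first term
dominates. At $m_t=0$ only the second remains. The temperature thus enters the
mean position. \citet{au2026} suggested seeking such an interaction through a
different regularizer. Here it arises with Shannon entropy itself.

\subsection{What the Randomness Does}

At $\tau=0$ an optimal investor holds a single position at almost every instant.
She needs randomness to choose a side when her belief is neutral. By
\eqref{eq:quartic} the position has the sign of the posterior mean, so
\eqref{eq:stat} resembles Tanaka's equation. The same obstruction underlies
\citet{bkr1991}. In our problem the investor also chooses how much information to
buy, and the obstruction appears at a sharp horizon.

Theorem~\ref{thm:random} concerns attainment. It does not assert a gap between the
suprema over deterministic and randomized policies. Likewise,
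Theorem~\ref{thm:threshold} concerns the variance at the initial neutral belief,
not its integral over time.

\section{Conclusion}
\label{sec:conclusion}

With one asset and a running mean--variance reward, the choice of how to explore
reduces to the choice of how much information to have at the horizon. That choice
fixes the policy through one scalar equation. For a centered Gaussian prior and
learning from profits, randomization survives the removal of the entropy bonus
once $P_0^2T>1/2$.

\begin{remark}[What remains open]
The cost in \eqref{eq:G} depends on the stopping rule through $w$, so the reduced
problem is not a standard Markovian one. We have no closed form for its solution
under a Gaussian prior. Our results also do not cover several assets, where the
direction of information is a further control, or the terminal criterion, where
wealth is a further state.
\end{remark}

\appendix

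\section{Proof of Attainment}
\label{app:exist}

We use the following result of \citet{mz1984}. The laws of an $L^1$-bounded
family of c\`adl\`ag martingales are relatively compact on the space of
c\`adl\`ag paths, when that space carries the topology of local convergence in
Lebesgue measure.

\begin{proof}[Proof that $\sup_SG_T(S)$ is attained]
Take policies whose payoffs tend to $V_\tau(T)$, and let $S_n$ be their total
information. By \eqref{eq:upper} and $\sup_SG_T(S)=V_\tau(T)$, we have
$G_T(S_n)\to V_\tau(T)$. The expected losses of these policies are bounded. So
\eqref{eq:L2} and Lemma~\ref{lem:filter} give $\sup_n\E S_n<\infty$.

Let $\beta^n_s=\E[\frac12(\mu^n_{S_n})^2\mid\G^n_s]$. These martingales are
bounded in every $L^p$, and the law of $y^n$ does not depend on $n$. Pass to a
subsequence and use Skorokhod's representation. Almost surely, $y^n\to y$ locally
uniformly, $S_n\to S<\infty$, and $\beta^n\to\beta$ locally in measure, with
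$\beta$ c\`adl\`ag. Then $B^n\to B$ and $\mu^n\to\mu$ locally uniformly as well.
Along a further subsequence, $\beta^n_s\to\beta_s$ almost surely for every $s$ in
a set $D$ of full Lebesgue measure.

Let $s\in D$. Let $\xi$ be a bounded continuous function of finitely many of the
variables $(y_r,\beta_r,S\wedge r)$ with $r\in D$ and $r\le s$. By uniform
integrability, the identities
\begin{align*}
\E\big[\xi\,(\tfrac12\mu_S^2-\beta_s)\big]&=0,\\
\E\big[\xi\,e^{ia(B_{s'}-B_s)}\big]&=e^{-a^2(s'-s)/2}\,\E\xi
\qquad(a\in\R,\ s'>s)
\end{align*}
pass to the limit. Let $(\G_s)$ be the usual augmentation of the filtration
generated by $(y,\beta,S\wedge\cdot)$. By right continuity, $B$ is a
$\G$-Brownian motion, $S$ is a stopping time, and
$\beta_s=\E[\frac12\mu_S^2\mid\G_s]$.

Almost everywhere on $\{s<S\}$, we have
$w^n_s\to\beta_s-\frac12\mu_s^2=w_s>0$. The function $\Lambda$ is nonnegative,
and it is continuous at such points. Fatou's lemma gives
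\[
\E\int_0^S\Lambda(\mu_s,w_s)\,ds
\le\liminf_n\E\int_0^{S_n}\Lambda(\mu^n_s,w^n_s)\,ds .
\]
Also $\E(\mu^n_{S_n})^2\to\E\mu_S^2$ by uniform integrability. Hence
$G_T(S)\ge V_\tau(T)$, so $S$ is a maximizer.
\end{proof}

\end{document}
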